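# THE SEQUENTIAL DESIGN OF EXPERIMENTS FOR ARBITRARY SETS OF STATES OF NATURE

Claude

*Autonomous unpublished manuscript*

**0. Summary.** Chernoff [4] showed that, with finitely many states of nature and a small cost $c$ per observation, the best risk at the state $\theta$ is about $c\log(1/c)/I(\theta)$. Albert [1] reached this bound, within a factor $1+\epsilon$, for suitably compactifiable sets of states and finitely many experiments. We give a necessary and sufficient condition for a function of $\theta$ to be an attainable asymptotic risk, with no restriction on the size or shape of the hypotheses. We deduce that one procedure comes within $1+\epsilon$ of Chernoff's bound at every state whenever the likelihood ratios have moments of all orders and $I$ is locally bounded away from zero. This covers problems in which no procedure has a uniformly small probability of error. When only some moments exist, we find the exact factor that can be lost. We also show that $\epsilon$ cannot in general be removed, and we obtain the bound for infinitely many experiments.

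**1. Introduction.** A statistician must decide between two hypotheses. Each observation costs $c$, and each experiment may be chosen in the light of earlier results. Put $L=\log(1/c)$. Chernoff [4] judged a procedure by its risk at each fixed state as $c\to0$. If the risk is $O(cL)$ at every state, it is at least $(1+o(1))cL/I(\theta)$ at $\theta$, where $I(\theta)$ is the value of a game whose payoffs are Kullback–Leibler numbers. With finitely many states and experiments, one procedure meets this bound everywhere. We ask how far that fact extends.

Bessler [3] allowed infinitely many experiments and finitely many states. Albert [1] allowed infinitely many states. He required a compactification on which the densities are semicontinuous and have integrable local envelopes, and he had to raise the stopping threshold from $L$ to $(1+\gamma)L$. His closing section leaves open whether a suitable compactification exists in general, whether the raised threshold is needed, and what happens with infinitely many experiments. Kiefer and Sacks [11] found asymptotically Bayes procedures under regularity conditions of a similar kind.

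Most recent work asks instead that the probability of error be small *uniformly* over the states. Chernoff's constant is still correct for selecting the best of several exponential-family populations [8]. In general it must be replaced by a constant defined through long blocks of observations, which can be strictly worse. See Ramdas [14] for one experiment, and Degenne and Serré [5] for finitely many experiments and any dominated model. For large hypotheses the uniform requirement may be impossible to meet at all. These results therefore leave the question of Chernoff and Albert open.

The following problem is typical of those we have in mind. Two diagnostic measurements take values in $[0,1]$. The $i$th has law $P_i$ in healthy subjects and $Q_i$ in diseased ones. The four densities are bounded away from zero and infinity, by unknown constants, and are otherwise arbitrary. An experiment draws one observation from one of the four laws. We must decide which measurement has the smaller Bayes error, that is, which of the total variation distances $\|P_1-Q_1\|$ and $\|P_2-Q_2\|$ is larger.

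Here the likelihood is unbounded on both hypotheses, so the procedure of [1] is undefined. A rule that errs with probability at most $\delta$ at every state is right with probability at most $\delta$ at every state (Section 8). Nevertheless, for each $\epsilon>0$ there is a procedure with risk at most $(1+\epsilon+o(1))cL/I(\theta)$ at every $\theta$.

**2. The relevance of weak limits.** A bounded number of observations cannot tell a rapidly oscillating density from its local average. An error bound that holds uniformly on a set of states therefore extends to the weak limits of that set. These limits may be much harder to tell from $\theta$ than any member of the set.

Chernoff's criterion does not demand uniformity. But bounds that hold at each state hold uniformly on each of countably many pieces. So the statistician must still guard against weak limits, though only against limits taken within one piece, and he may choose the pieces. We shall see that this is the only obstacle. Moment conditions allow pieces so small that their weak limits do little harm.

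The use of countably many weakly closed sets is due to Dembo and Peres [6], who characterized the hypotheses that can be decided consistently; see also [7] and [12]. Our criterion adds the choice of experiments and the exact constant in the risk. Tests of a simple hypothesis that have the best exponent against each alternative appear in [2], [9], [15] and [16], and Theorems 4(a) and 7 build on that idea. Pilot samples are used as in [11]. Finite or countable families of test functions are extracted by compactness or separability in [5], [13] and [14]. The fractional power of a likelihood ratio in Section 9 is suggested by Theorem 3 of [1].

**3. General formulation.** The set of states is $\Theta=\Theta_1\cup\Theta_2$, where the hypotheses $\Theta_1,\Theta_2$ are disjoint and nonempty. The hypothesis not containing $\theta$ is $a(\theta)$. The set of experiments is $\mathcal E$. Given the past and the chosen experiment $e$, the outcome has law $P_{\theta,e}$ on a standard Borel space $(\mathcal Y,\mathcal B)$. These laws depend measurably on $e$.

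A *procedure* specifies, for each $c$, a possibly randomized rule for choosing experiments, stopping and deciding. Its risk is
$$R(\theta)=cE_\theta N+r(\theta)\alpha(\theta),$$
where $N$ is the sample size, $\alpha(\theta)$ is the probability of error, and $0<r(\theta)<\infty$.

DEFINITION. A function $T:\Theta\to[0,\infty)$ is *attainable* if some procedure satisfies $\limsup_{c\to0}R(\theta)/(cL)\le T(\theta)$ for every $\theta$.

We use a compactification that always exists. Let $\Theta^*$ be the set of all families $\psi=(\psi_e)_{e\in\mathcal E}$ of finitely additive probabilities on $\mathcal B$, with the topology of convergence of each $\psi_e(A)$. By Tychonoff's theorem it is compact and Hausdorff. Each state is regarded as a point of $\Theta^*$. Define
$$I(\psi,\chi,e)=\sup_g\{\psi_e(g)-\log\chi_e(\exp g)\},\tag{3.1}$$
where $g$ ranges over simple functions. This is lower semicontinuous in $(\psi,\chi)$. For countably additive laws it is the Kullback–Leibler number, and any $\psi_e$-integrable $g$ may be used in (3.1).

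Write $\|P-Q\|=\sup_A|P(A)-Q(A)|$, and put
$$d(\psi,\chi)=\sup_e\|\psi_e-\chi_e\|,\qquad \Delta(\theta)=d(\theta,a(\theta)).$$
The $d$-topology is finer than that of $\Theta^*$, and closed $d$-balls are closed in $\Theta^*$. Pinsker's inequality $I(\psi,\chi,e)\ge2\|\psi_e-\chi_e\|^2$ holds on all of $\Theta^*$.

A *design* is a finitely supported probability $\lambda$ on $\mathcal E$. Put $I(\psi,\chi,\lambda)=\sum_e\lambda\{e\}I(\psi,\chi,e)$ and
$$V(\psi,F)=\sup_\lambda\inf_{\chi\in F}I(\psi,\chi,\lambda),\qquad I(\theta)=\inf\{V(\theta,\Phi):\Phi\subseteq a(\theta),\ \Phi\text{ finite}\}.$$
For finite $\mathcal E$ this is the information number of [1] (compare Lemma 13 there).

LEMMA 1. *If $\mathcal E$ is finite, then $I(\theta)=V(\theta,a(\theta))$.*

PROOF. Clearly $I(\theta)\ge V(\theta,a(\theta))$. Let $b<I(\theta)$ and $0<\gamma<1$, and let $\lambda_0$ be the uniform design. For $\varphi\in a(\theta)$ consider the set of $\lambda$ with
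$$I(\theta,\varphi,(1-\gamma)\lambda+\gamma\lambda_0)\ge(1-\gamma)b.$$
The left side is either continuous in $\lambda$ or identically infinite, so the set is compact. Any finitely many of these sets intersect. Hence all of them do, and $V(\theta,a(\theta))\ge(1-\gamma)b$. ∎

**4. A class of procedures.** Our procedures are indexed by covers of $\Theta$.

DEFINITION. A *cover* is a sequence of pairs $(U_j,t_j)$. Each *piece* $U_j$ is a nonempty subset of one hypothesis, $0<t_j<\infty$, and $\bigcup U_j=\Theta$. Pieces may overlap or be repeated. Let $F_j$ be the closure of $U_j$ in $\Theta^*$. Let $F_{jk}$ be the union of those $F_l$, $l\le k$, for which $U_l$ and $U_j$ lie in different hypotheses. The cover is *adequate* if
$$V(\psi,F_{jk})\ge1/t_j\qquad\text{for all }j,\ k\text{ and }\psi\in F_j.\tag{4.1}$$
Its *price* is the function $t(\theta)=\inf\{t_j:\theta\in U_j\}$.

Fix an adequate cover, and fix $k\ge8$ so large that both hypotheses occur among $U_1,\dots,U_k$. A *plan* consists of an index $j\le k$, a design $\lambda$, and a finite set $\mathcal G$ of functions $g(y,e)$, simple in $y$. We require that for each $\chi\in F_{jk}$ some $g\in\mathcal G$ satisfy
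$$\chi_e(\exp g(\cdot,e))\le1\qquad\text{whenever }\lambda\{e\}>0.\tag{4.2}$$
The *drift* of the plan at $\psi$ is $t_j\min_{g\in\mathcal G}\sum_e\lambda\{e\}\psi_e(g(\cdot,e))$.

LEMMA 2. *There is a finite list of plans such that, for each $j\le k$ and $\psi\in F_j$, some listed plan of index $j$ has drift greater than $1-1/k$ at $\psi$.*

PROOF. Fix $\psi\in F_j$ and put $b=(1-1/k)/t_j$. By (4.1), some design $\lambda$ has $I(\psi,\chi,\lambda)>b$ for all $\chi\in F_{jk}$. For each such $\chi$, take nearly optimal functions in (3.1) and subtract suitable constants. This gives a $g$ with
$$\sum_e\lambda\{e\}\psi_e(g(\cdot,e))>b,\qquad \chi_e(\exp g(\cdot,e))<1\quad\text{whenever }\lambda\{e\}>0.$$
The second condition is open in $\chi$, and $F_{jk}$ is compact. Finitely many of these functions therefore form a plan. Its drift exceeds $1-1/k$ on a neighborhood of $\psi$, and finitely many such neighborhoods cover $F_j$. ∎

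To *run* a plan $n$ times is to take $n$ new observations, drawing their experiments independently from $\lambda$. The plan *passes* if $t_j$ times the sample mean of $g$ exceeds $1-2/k$ for every $g\in\mathcal G$. The rule of level $k$ has three stages and uses a constant $K_k$, chosen in Section 7.

1. Run each listed plan $\lceil\sqrt L\rceil$ times. Among the plans that pass, select one with least $t_j$. If none passes, go to stage 3.
2. Run the selected plan $\lceil t_jL/(1-4/k)\rceil$ times. If, for every $g\in\mathcal G$, the sum of its observed values is at least $L+\log3$, stop and accept the hypothesis containing $U_j$.
3. Run each listed plan $\lceil K_kL\rceil$ times. Accept the hypothesis of the first plan that passes, or $\Theta_1$ if none does.

The procedure attached to the cover uses a level $k=k(c)$ that tends to infinity slowly.

**5. The main theorems.** Theorem 1 shows that the price of an adequate cover is always attainable. Theorem 2 is the converse. Together they give, under Assumption A below, the following criterion:

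> *A function $T$ is attainable if and only if $T\ge t$ for the price $t$ of some adequate cover.*

Theorem 3 is the principal application. If each density has a finite moment of order $p$ and its reciprocal has one of order $q$, then $(1+\epsilon)\kappa/I$ is attainable, where
$$\kappa=\frac{1+1/q}{1-1/p}.\tag{5.1}$$
Theorem 4 says what remains true without moments, and Theorem 5 treats infinitely many experiments. Theorem 6 shows that $\kappa$ cannot be lowered and that $\epsilon$ cannot be dropped. Theorem 7 gives, for bounded densities, an explicit procedure with an error bound valid at finite $c$.

**6. The assumptions.** Theorem 1 needs none. Theorem 2 uses the following.

A: $\mathcal E$ is countable, and there is a family $\mu=(\mu_e)$ of probability measures such that $\sup_eI(\theta,\mu,e)<\infty$ for each $\theta$.

Theorem 3 uses B1–B3.

B1: $\mathcal E$ has $M<\infty$ elements.

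B2: There are $p>1$, $q>0$ and probability measures $\mu_e$ such that each $P_{\theta,e}$ has a $\mu_e$-density $\theta_e$ with $\int(\theta_e^{\,p}+\theta_e^{-q})\,d\mu_e<\infty$.

B3: Each state has a $d$-neighborhood in $\Theta$ on which $I$ is bounded away from zero.

No bound in A or B2 is uniform in $\theta$. Under B1, Pinsker's inequality gives B3 whenever $\Delta>0$ everywhere. So the example of Section 1 satisfies B1–B3 for all $p$ and $q$.

Theorem 5 allows any $\mathcal E$ and uses C1–C3.

C1: $\Theta$ is separable in the metric $d$.

C2: One of the following holds.

- (a) All $P_{\theta,e}$ have densities between $1/B$ and $B$ with respect to one probability measure $\mu$.
- (b) All $P_{\theta,e}$ belong to one minimal finite-dimensional exponential family with open natural parameter space. For each $\theta$, the natural parameters of the $P_{\theta,e}$ lie in a compact subset of that space.

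C3: $I(\theta)>0$ for every $\theta$.

**7. Bounds on the risk for an adequate cover.**

THEOREM 1. *For any adequate cover, $K_k$ and $k(c)$ can be chosen so that, for every $j$,*
$$\sup_{\theta\in U_j}\alpha(\theta)\le c\quad\text{for all small }c,\qquad\limsup_{c\to0}\ \sup_{\theta\in U_j}E_\theta N/L\le t_j.$$
*In particular, the price of the cover is attainable.*

PROOF. Fix $k$, and let $L\ge1$ and $\theta\in U_l$ with $l\le k$. Lemma 2 supplies a plan of index $l$ with drift above $1-1/k$ at $\theta$. Call it the right plan. Call a plan wrong if its piece lies in $a(\theta)$. By (4.2), each wrong plan contains a $g$ with $E_\theta\exp g\le1$ under its design.

By Markov's inequality, applied conditionally on stage 1, stage 2 produces an error with probability at most $c/3$. In stage 3, a wrong plan of index $j$ passes with probability at most $\exp(-K_kL/2t_j)$. By Hoeffding's inequality, the right plan fails with probability at most $|\mathcal G|\exp(-bK_kL)$, where $b>0$ depends only on $k$ and the list. A large $K_k$ therefore gives $\alpha(\theta)\le c$ on $U_1\cup\dots\cup U_k$.

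The list involves finitely many bounded functions. So by Chebyshev's inequality the following events have probability tending to one as $c\to0$, uniformly in $\theta\in U_l$. In stage 1 the right plan passes, and every plan that passes has drift above $1-3/k$. The selected plan then has $t_j\le t_l$. Its sums in stage 2 have means at least $L(1-3/k)/(1-4/k)$ and variances $O(L)$, so the rule stops there.

On every sample path, $N\le C_kL$ for a constant $C_k$. Hence there are numbers $c_k\downarrow0$ such that
$$E_\theta N\le t_lL/(1-5/k)\qquad(c\le c_k,\ l\le k,\ \theta\in U_l).$$
Use level $k$ when $c_{k+1}<c\le c_k$. ∎

**8. Comparison with other procedures.** The next inequality is standard; see [10, Lemma 1]. It follows from the chain rule for information and the fact that a statistic carries no more information than the data.

LEMMA 3. *Let $\psi,\chi$ be families of countably additive laws. Suppose a rule has $E_\psi N<\infty$, and some terminal decision has probability at least $1-\alpha$ under $\psi$ and at most $\alpha$ under $\chi$. If $e^{(n)}$ is the $n$th experiment, then*
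$$E_\psi\sum_{n\le N}I(\psi,\chi,e^{(n)})\ge(1-\alpha)\log(1/\alpha)-\log2.$$

Apply this to a procedure with risk $O(cL)$ everywhere, with $\psi=\theta$ and with $\chi$ in a finite set $\Phi\subseteq a(\theta)$. We may take $\alpha=O(cL)$, so the right side is $(1-o(1))L$. The least of the left sides is at most $V(\theta,\Phi)E_\theta N$, since finitely many integrals of nonnegative functions of $e$ can be approached from below using a finitely supported design. This recovers the bound of Chernoff and Albert:
$$T\ge1/I\qquad\text{for every attainable }T.\tag{8.1}$$

The following lemma lets us apply Lemma 3 to limit points as well.

LEMMA 4. *Let $\mathcal E$ be countable, and let $U\subseteq\Theta$ satisfy $I(\theta,\mu,e)\le b$ for all $\theta\in U$ and all $e$. Then each $\psi$ in the closure $F$ of $U$ consists of countably additive laws. For any rule, $E_\psi N$ and the probability under $\psi$ of stopping with a given decision are at most their suprema over $U$.*

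PROOF. By semicontinuity, $I(\psi,\mu,e)\le b$ on $F$. Taking $g$ proportional to an indicator in (3.1) gives
$$\psi_e(A)\le\frac{b+\log2}{\log(1/\mu_e(A))}.\tag{8.2}$$
Thus $\psi_e$ is countably additive.

Fix $e_1,\dots,e_n$. Inequality (8.2) also holds for the product measures $\prod\psi_{e_i}$ and $\prod\mu_{e_i}$, with $nb$ in place of $b$. Any measurable subset of $\mathcal Y^n$ can be approximated in $\prod\mu_{e_i}$-measure by finite unions of rectangles. By (8.2), this approximates its $\prod\psi_{e_i}$-measure uniformly on $F$. The measure of a finite union of rectangles is continuous in $\psi$. Hence $\int w\,d\prod\psi_{e_i}$ is continuous on $F$ for every bounded measurable $w$.

The probability of an event determined by the first $n$ trials is a countable sum, over $(e_1,\dots,e_n)$, of such integrals with $w\ge0$. It is therefore lower semicontinuous on $F$. So are $E_\psi N=\sum_{n\ge0}P_\psi(N>n)$ and the probability of stopping with a given decision. ∎

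This proves the claim made about the example of Section 1. Let $\theta\in\Theta_1$, so that $\|P_1-Q_1\|>\|P_2-Q_2\|$, and take $\|P_1-Q_1\|<\rho<1$. Multiply the densities of $P_2$ and $Q_2$ by $1+\rho w_n$ and $1-\rho w_n$, where $w_n$ is the $n$th Rademacher function, and renormalize. For large $n$ the resulting states lie in $\Theta_2$. They have uniformly bounded densities and converge to $\theta$ in $\Theta^*$. If a rule accepts $\Theta_1$ with probability at most $\delta$ at all of them, it does so at $\theta$. The case $\theta\in\Theta_2$ is symmetric.

THEOREM 2. *Assume A. If $T$ is attainable, there is an adequate cover with price $t\le T$.*

PROOF. Take a procedure attaining $T$. For $i=1,2$, integers $m\ge3$ and positive rationals $\tau$, form the set
$$\{\theta\in\Theta_i:\ \sup_eI(\theta,\mu,e)\le m,\ \ r(\theta)\ge1/m,\ \ R(\theta)\le\tau cL\text{ for all }c<1/m\}.$$
The nonempty ones, each paired with its $\tau$, form a cover with price at most $T$. On such a piece, for $c<1/m$, we have $E_\theta N\le\tau L$, and $\Theta_i$ is rejected with probability at most $m\tau cL$. By Lemma 4, both bounds hold on its closure.

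Fix $j$, $k$ and $\psi\in F_j$, and let $N_e$ count the uses of $e$. Lemma 3 gives
$$\sum_eE_\psi(N_e)\,I(\psi,\chi,e)\ge(1-o(1))L$$
uniformly in $\chi\in F_{jk}$, while $\sum_eE_\psi N_e\le t_jL$. So for each $b<1/t_j$ there is a probability $\lambda$ on $\mathcal E$ with $\sum_e\lambda\{e\}I(\psi,\chi,e)>b$ throughout $F_{jk}$.

The sets of $\chi$ on which the successive partial sums exceed $b$ are open and increasing. One of them therefore contains the compact set $F_{jk}$. Thus $\lambda$ may be taken finitely supported, and (4.1) follows. ∎

**9. Finitely many experiments.**

THEOREM 3. *Assume B1–B3, and define $\kappa$ by (5.1). Then $(1+\epsilon)\kappa/I$ is attainable for every $\epsilon>0$. If B2 holds for all $p$ and $q$, then $(1+\epsilon)/I$ is attainable for every $\epsilon>0$.*

The last condition holds if, for each $e$, the laws $P_{\theta,e}$ are equivalent and their likelihood ratios have moments of all orders. One takes for $\mu$ any fixed state.

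PROOF. We construct pieces, bound the information between their closures, and then verify (4.1). Put $s=1/\kappa$, so that $1/p+s/q=1-s$, and fix $0<\gamma<1/4$.

For each state $v$, use B3 to choose $\delta(v)\in(0,1)$ such that $I(\theta)>\delta(v)$ whenever $d(\theta,v)<\delta(v)$. Put
$$b(v)=\gamma\,\delta(v)^2/M,\qquad\eta(v)=\gamma\,b(v).$$
By Hölder's inequality and B2, $h\mapsto\|hv_e^{-s}\|_{1/(1-s)}$ is a continuous norm on $L^p(\mu_e)$. It equals one at $h=v_e$. So there is a closed ball $S(v)$ of positive radius about $v$ in $\prod_eL^p(\mu_e)$ such that every family of densities $\chi\in S(v)$ satisfies $d(\chi,v)<\delta(v)$ and
$$\log\|\chi_ev_e^{-s}\|_{1/(1-s)}\le s\,\eta(v)\qquad(e\in\mathcal E).\tag{9.1}$$
For such $\chi$, Jensen's inequality gives
$$I(\chi,v,e)\le\frac{1-s}{s}\log\int\chi_e\,(\chi_e/v_e)^{s/(1-s)}\,d\mu_e\le\eta(v).\tag{9.2}$$

Since $L^p$ is separable, each hypothesis $\Theta_i$ is covered by the interiors of countably many $S(u)$ with $u\in\Theta_i$. For these centers $u$ and positive rationals $x$, take the pairs
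$$U=\{\theta\in\Theta_i\cap S(u):I(\theta)\ge x\},\qquad t=\frac{\kappa}{(1-4\gamma)x},$$
omitting empty sets. All information numbers are finite by B2, and the price of this cover is $\kappa/((1-4\gamma)I)$.

The balls are weakly compact. Hence each point in the closure of a piece is a family of densities in the corresponding ball, and is a weak $L^p$ limit of a net in that piece.

Let $u,v$ be centers, and let $\psi\in S(u)$ and $\chi\in S(v)$ be families of densities. By B2, $\log(u_e/v_e)$ has moments of all orders under $\mu_e$. Use $g=s\log(u_e/v_e)$ in (3.1). Hölder's inequality gives $\int u_e^s\chi_ev_e^{-s}\,d\mu_e\le\|\chi_ev_e^{-s}\|_{1/(1-s)}$. Therefore, by (9.1),
$$I(\psi,\chi,\lambda)\ge s\,J_v(\psi,\lambda),\qquad J_v(\psi,\lambda)=\sum_e\lambda\{e\}\int\psi_e\log\frac{u_e}{v_e}\,d\mu_e-\eta(v).\tag{9.3}$$
The function $J_v$ is jointly continuous in $\lambda$ and, weakly, in $\psi$.

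Now fix a piece $U_j$, with center $u$ and number $x$, and fix $k$. Let $\Phi$ be the finite set of centers of the pieces making up $F_{jk}$. For $\theta\in U_j$, choose a design giving information at least $(1-\gamma)I(\theta)$ against every member of $\Phi$. Mix it with the uniform design, giving the latter weight $\gamma$, and call the result $\lambda_\theta$. For $v\in\Phi$,
$$I(\theta,v,\lambda_\theta)\ge\max\{(1-\gamma)^2I(\theta),\ b(v)\}.$$
Indeed, the second bound follows from the first if $d(\theta,v)<\delta(v)$, and from Pinsker's inequality otherwise. Also, by (9.2), $I(\theta,u,\lambda_\theta)\le\eta(u)\le\gamma I(\theta)$. Consequently
$$\begin{aligned}J_v(\theta,\lambda_\theta)&=I(\theta,v,\lambda_\theta)-I(\theta,u,\lambda_\theta)-\eta(v)\\&\ge\big((1-\gamma)^3-\gamma\big)I(\theta)\ge(1-4\gamma)x.\end{aligned}$$

Given $\psi\in F_j$, take a net of states in $U_j$ converging weakly to $\psi$. Pass to a subnet along which $\lambda_\theta\to\lambda$. Then $J_v(\psi,\lambda)\ge(1-4\gamma)x$ for all $v\in\Phi$. By (9.3), $V(\psi,F_{jk})\ge1/t_j$. The cover is thus adequate, and Theorem 1 applies. Finally, $\kappa\to1$ as $p,q\to\infty$. ∎

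As in [1], the bound holds uniformly on compact sets. Let $K$ be an $L^p$-compact subset of one hypothesis on which $r$ is bounded. Finitely many of the chosen balls cover $K$, and $I$ is bounded away from zero and infinity on $K$. So finitely many pieces give the price on $K$ to any prescribed accuracy, and Theorem 1 is uniform on each piece.

THEOREM 4. *Assume B1 and C1.*

(a) *If $\Delta>0$ everywhere, then for each state $\theta_0$ the infimum of $T(\theta_0)$ over attainable $T$ is $1/I(\theta_0)$.*

(b) *Suppose $I$ is positive and $d$-continuous, and each hypothesis is a countable union of compact subsets of $\Theta^*$. Then $1/I$ is attainable.*

PROOF. (a) Let $0<b<I(\theta_0)$. By Lemma 1, some design has $I(\theta_0,v,\lambda)>b$ for all $v\in a(\theta_0)$. About each state $v$ take a $d$-ball of positive radius at most $\Delta(v)/3$. If $v\in a(\theta_0)$, make it so small that $I(\theta_0,\chi,\lambda)>b$ on the closed ball in $\Theta^*$. Semicontinuity allows this.

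Countably many of these balls cover $\Theta$. Use their traces on $\Theta$ as pieces, pairing the one centered at $u$ with $9M/(2\Delta(u)^2)$. Add the pair $(\{\theta_0\},1/b)$, which satisfies (4.1) by construction. The closure of the piece centered at $u$ is at distance at least $\Delta(u)/3$ from the closure of each piece of the other hypothesis. So the uniform design gives (4.1) for it. Apply Theorem 1 and (8.1).

(b) For each rational $\tau>0$, the set $\{I>1/\tau\}$ is a countable union of closed $d$-balls of $\Theta$. Intersect these with the given compact sets, and pair the results with $\tau$. These pieces are closed in $\Theta^*$. Hence $F_{jk}\subseteq a(\psi)$ for $\psi\in F_j$, and Lemma 1 gives (4.1). The price is $1/I$. ∎

Part (b) applies to open or closed hypotheses in a family parametrized $d$-continuously by an open Euclidean set, provided $I$ is positive and continuous. It also applies to any two disjoint $d$-open subsets of the class of all $M$-tuples of densities between $1/B$ and $B$, because closed balls in that class are compact in $\Theta^*$.

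**10. Infinitely many experiments.** A net of designs need no longer have a convergent subnet, so we use one design for a whole piece.

LEMMA 5. *Assume C2. For each state $u$ and $\eta>0$ there is a $d$-ball about $u$ in $\Theta$ whose closure $F$ has the following property. Each $\psi\in F$ has its components in the family of laws named in C2. For every $\chi$ with components in that family, and every $e$,*
$$|I(\psi,\chi,e)-I(u,\chi,e)|\le\eta\,(1+I(u,\chi,e)),$$
$$|I(\chi,\psi,e)-I(\chi,u,e)|\le\eta\,(1+I(\chi,u,e)).$$

PROOF. In case (a), the density bounds and the bound on $d(\psi,u)$ pass to the closure. The result follows because $x\log(x/z)$ is Lipschitz on $[1/B,B]^2$.

In case (b), let $h$ be the cumulant function. The information between natural parameters $x$ and $z$ is
$$K(x,z)=h(z)-h(x)-\nabla h(x)\cdot(z-x).$$
Let $x$ range over the compact set attached to $u$. Minus the logarithm of the Hellinger affinity is $\frac12h(x)+\frac12h(x')-h(\frac{x+x'}2)$, which increases strictly as $x'$ moves away from $x$ along a ray. So closeness in total variation forces $x'$ to be close to $x$, uniformly in $x$. A small closed ball of parameters gives a compact set of laws. Thus the components of points of $F$ also have parameters $x'$ close to $x$.

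Direct computation gives
$$K(x',z)-K(x,z)=K(x',x)-(\nabla h(x')-\nabla h(x))\cdot(z-x),$$
$$K(z,x')-K(z,x)=K(x,x')-(\nabla h(z)-\nabla h(x))\cdot(x'-x).$$
Strict convexity of $K(x,\cdot)$ gives $|z-x|\le C(1+K(x,z))$. In the second identity, take $x'-x$ of small fixed length in the direction of $\nabla h(z)-\nabla h(x)$, and use $K(z,x')\ge0$. This gives $|\nabla h(z)-\nabla h(x)|\le C(1+K(z,x))$. The constant $C$ does not depend on $x$ or $z$. Substituting these two bounds in the identities proves the lemma. ∎

THEOREM 5. *Assume C1–C3, with $\mathcal E$ arbitrary. Then $(1+\epsilon)/I$ is attainable for every $\epsilon>0$.*

PROOF. By C2, $I$ is finite. Lemma 5 with $\chi=\psi$ shows that $\sup_eI(u,\varphi,e)\to0$ as $d(u,\varphi)\to0$. So C3 implies $\Delta(u)>0$.

Cover $\Theta$ by countably many balls $W_n$, $n\ge1$, with centers $w_n$ and radii $\Delta_n/2$, where $\Delta_n=\Delta(w_n)$. If $u\in a(w_n)$, some experiment $e_n(u)$ separates $u$ from $w_n$ by at least $3\Delta_n/4$ in total variation. Then
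$$I(u,v,e_n(u))\ge\Delta_n^2/8\qquad(v\in W_n).$$

Fix $0<\gamma<1/6$. For a state $v$, let $n=n(v)$ be the first index with $v\in W_n$, and put
$$b(v)=\gamma2^{-n}\Delta_n^2/8,\qquad\eta(v)=\gamma\min\{1,b(v),I(v)\}.$$
Take the ball about $v$ given by Lemma 5 for $\eta(v)$, with radius less than $\Delta(v)$. Countably many of these balls cover $\Theta$. They are our pieces, and the one centered at $u$ is paired with $1/((1-6\gamma)I(u))$. On it, Lemma 5 gives $I(\theta)\le(1+2\gamma)I(u)$. So the price is at most $(1+2\gamma)/((1-6\gamma)I)$.

Fix $U_j$, with center $u$, and fix $k$. Let $\Phi$ be the set of centers of the pieces making up $F_{jk}$. Give weight $1-\gamma$ to a design with information at least $(1-\gamma)I(u)$ against every member of $\Phi$. Give weight $\gamma2^{-n}$ to $e_n(u)$ for each $n\in n(\Phi)$, and put the remaining weight on any one experiment. The resulting design satisfies
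$$I(u,v,\lambda)\ge\max\{(1-\gamma)^2I(u),\ b(v)\}\qquad(v\in\Phi).$$
Let $\psi\in F_j$, and let $\chi$ lie in the closure of the piece centered at $v$. Two applications of Lemma 5 give
$$\begin{aligned}I(\psi,\chi,\lambda)&\ge(1-\gamma)^2I(u,v,\lambda)-\eta(v)-\eta(u)\\&\ge(1-3\gamma)I(u,v,\lambda)-\gamma I(u)\ge(1-6\gamma)I(u).\end{aligned}$$
So the cover is adequate, and Theorem 1 applies. ∎

Suppose C2 holds, $\mathcal E$ is a compact metric space, and each map $e\mapsto P_{\theta,e}$ is continuous in total variation. Then C1 is automatic, and $I(\theta,\varphi,e)$ is continuous in $e$. The finite intersection argument of Lemma 1 gives
$$I(\theta)=\max_\lambda\inf_{\varphi\in a(\theta)}\int I(\theta,\varphi,e)\,d\lambda(e),\tag{10.1}$$
the maximum being over Borel probabilities. Thus continuity in $e$ suffices here, as Albert expected, and no compactness of $\Theta$ is needed. This covers any hypotheses with $I>0$ about a continuous regression function with normal, binomial or Poisson responses. It also covers independent Gaussian time series records of fixed length whose mean and nonsingular covariance depend continuously on a chosen input.

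For noncompact $\mathcal E$, formula (10.1) can give the wrong answer. Let experiment $e\in\{1,2,\dots\}$ yield a normal observation with mean $\theta(e)$ and variance one. Let $\Theta$ consist of the convergent sequences with nonzero limit, and let the hypotheses be the two signs of the limit. The right side of (10.1) is zero, since $\varphi$ may agree with $\theta$ on any initial segment. But $I(\theta)=\frac12(\lim_e\theta(e))^2$, and by Theorem 5 and (8.1) this is the correct constant.

**11. Sharpness of the bounds.**

THEOREM 6. (a) *For every $p>1$ and $q>0$ there is a problem satisfying B1–B3 in which every attainable $T$ has $\sup_\theta T(\theta)I(\theta)\ge\kappa$.*

(b) *Let there be one experiment, with outcomes in $[0,1]$. Let $\Theta_1$ consist of the uniform law $\theta_0$. Let $\Theta_2$ consist of all densities that are bounded away from zero and infinity and lie at distance at least $1/4$ from $\theta_0$. Then $(1+\epsilon)/I$ is attainable for every $\epsilon>0$, but every attainable $T$ has $T(\theta_0)>1/I(\theta_0)$.*

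PROOF. Both problems have one experiment, which we omit from the notation, and both satisfy A. Given an attainable $T$, take the cover of Theorem 2. By (4.1),
$$T(\theta)\ge1/I(\theta,\chi)\tag{11.1}$$
whenever $\theta\in\Theta_1$ and $\chi$ is in the closure of a piece of $\Theta_2$.

(a) For $j\ge j_0$ put
$$m_j=\exp(-j),\qquad H_j=(j^2m_j)^{-1/p},\qquad\ell_j=(j^2m_j)^{1/q}.$$
Then $\ell_j<1<H_j$. Take $j_0\ge2$ so large that $\sum m_jH_j<1/4$.

An outcome is a sequence $(Z,B_1,B_2,\dots)$. Under $\mu$, $Z=j$ with probability $m_j$, and $Z=0$ otherwise. Given $Z=j\ge j_0$, the $B_n$ are independent and equal one with probability $1/j$, zero otherwise. Given $Z=0$, they vanish.

Let $\Theta_1$ consist of the densities
$$\theta_j=\tfrac12+\tfrac1{2m_j}\mathbf 1\{Z=j\}\qquad(j\ge j_0).$$
Let $\Theta_2$ consist of densities $\varphi_x$, one for each sequence $x=(x_j)$ of positive integers. On $\{Z=j\}$, $\varphi_x$ equals $H_j$ if $B_{x_j}=1$ and $\ell_j$ otherwise. On $\{Z=0\}$ it equals the normalizing constant, which does not depend on $x$.

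B2 holds because $\sum j^{-2}<\infty$. The event $\{Z=j\}$ shows that $d(\theta_j,\varphi_x)\ge1/4$, so B3 holds.

Let $\chi$ be any density that lies between $\ell_i$ and $H_i$ on each $\{Z=i\}$ and agrees with the $\varphi_x$ on $\{Z=0\}$. Then $\int|\log\chi|\,d\mu$ is bounded by a constant, and
$$I(\theta_j,\chi)=\tfrac12j-\tfrac12E_\mu[\log\chi\mid Z=j]+O(1).\tag{11.2}$$
Taking $\chi=\varphi_x$ gives $I(\theta_j)=\frac12j\,(1+1/q+o(1))$.

Some piece of $\Theta_2$ has $x_j$ unbounded for infinitely many $j$. Otherwise we could assign to each piece its own coordinate, bounded on that piece, and choose an $x$ exceeding all these bounds. That $x$ would lie in no piece.

Fix such a piece and such a $j$. Take a sequence in the piece with $x_j\to\infty$, and let $\chi$ be a weak $L^p$ cluster point. On $\{Z=j\}$, $B_n$ converges weakly to $1/j$, so there $\chi$ is the constant $H_j/j+(1-1/j)\ell_j$. By (11.2),
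$$I(\theta_j,\chi)=\tfrac12j\,(1-1/p+o(1)).$$
By (11.1), $T(\theta_j)I(\theta_j)\ge\kappa-o(1)$ along infinitely many $j$.

(b) The first assertion follows from Theorem 3. Let $\mu$ be Lebesgue measure. For $\varphi\in\Theta_2$, the set $A=\{\varphi>1\}$ has probability at least $\mu(A)+1/4$ under $\varphi$. Hence $I(\theta_0,\varphi)$ is at least the minimum over $0\le z<3/4$ of
$$z\log\frac{z}{z+1/4}+(1-z)\log\frac{1-z}{3/4-z}.$$
This function has slope $-\infty$ at zero and tends to infinity at $3/4$, so its minimum occurs at an interior point $z_0$. For $\mu(A)=z_0$, let $\varphi_A$ be constant on $A$ and on its complement, with mass $z_0+1/4$ on $A$. Then $I(\theta_0,\varphi_A)=I(\theta_0)$.

The $\varphi_A$ form a complete metric space under $d$. By Baire's theorem, the closure of one piece contains all $\varphi_{A'}$ close to some $\varphi_A$. Take $A_1\subseteq A$ and $A_2\subseteq A^c$ of equal, small, positive measure. Choose sets $G_n\subseteq A_1\cup A_2$ of measure $\mu(A_1)$ whose indicators converge weakly to $1/2$ on $A_1\cup A_2$.

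The densities $\varphi_{(A\setminus A_1)\cup G_n}$ lie in that closure, and so does their weak limit $\chi$. This limit is obtained from $\varphi_A$ by averaging its two values over $A_1\cup A_2$. Strict convexity of $-\log$ gives $I(\theta_0,\chi)<I(\theta_0)$, and (11.1) completes the proof. ∎

Thus in the goodness-of-fit problem (b) there is no least attainable function. A class of procedures, of the kind offered in [1], is the most one can ask for. If $\ell_j$ is replaced by $\exp(-j^2)$ in (a), then (11.2) gives $I(\theta_j)\sim j^2/2$, and no constant multiple of $1/I$ is attainable. Yet every *log* likelihood ratio in that problem has moments of all orders.

**12. An explicit procedure.** Assume B1 and C2(a), and let $\Delta>0$ everywhere. For each $c$, partition $\mathcal Y$ into $D=D(c)$ cells of positive $\mu$-measure. Let the partitions refine as $c\downarrow0$ and generate $\mathcal B$ up to null sets, with $D\log L=o(L)$. Write $\bar\theta$ for the family of cell averages of the densities of $\theta$.

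Fix $\gamma=1/G$, where $G\ge2$ is an integer. Sample in rounds of $GM$ trials. Each round uses every experiment once, and draws its other experiments from the current design, which is initially uniform.

Suppose a round ends at time $n$, with $n_e$ uses of $e$ so far. Let $\hat\theta_n$ be the family of histograms, and let $\Theta'$ be the hypothesis farther from it in $d$, with ties broken in a fixed way. Stop and reject $\Theta'$ if
$$\inf_{\varphi\in\Theta'}\sum_en_eI(\hat\theta_n,\varphi,e)\ge(1+\gamma)^2\big[L+(MD+2)\log(n+1)\big].\tag{12.1}$$
Otherwise continue with a design that maximizes $\inf_{\varphi\in\Theta'}I(\hat\theta_n,\varphi,\lambda)$.

THEOREM 7. *This procedure attains $(1+\gamma)^2/((1-\gamma)I)$. Moreover, $\alpha(\theta)\le c$ for every $c$ and $\theta$ such that*
$$\rho:=\max_e\log\int\bar\theta_e^{\,1+G}\,\theta_e^{-G}\,d\mu\le\frac{\gamma\Delta(\theta)^2}{4M}.\tag{12.2}$$

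For Lipschitz densities on $[0,1]$ and equal cells, $\rho=O(D^{-2})$.

PROOF. At the end of a round put $X_n=\sum_en_eI(\hat\theta_n,\bar\theta,e)$. There are at most $(n+1)^{MD}$ tables of counts by experiment and cell. Changing measure to the cell frequencies of a given table shows that its probability is at most $\exp(-X_n)$. Hence
$$P_\theta(X_n\ge x)\le(n+1)^{MD}\exp(-x).\tag{12.3}$$

Put $S_n=\sum_en_eI(\hat\theta_n,\theta,e)$. Applying (3.1) to the pair $(\hat\theta_n,\bar\theta)$ with $g=G\log(\bar\theta_e/\theta_e)$ gives
$$S_n\le(1+\gamma)X_n+\gamma n\rho.$$
Suppose an error occurs at time $n$. Then $\theta\in\Theta'$, so $d(\hat\theta_n,\theta)\ge\Delta(\theta)/2$. Since $n_e\ge\gamma n/M$, Pinsker's inequality gives $S_n\ge\gamma n\Delta(\theta)^2/(2M)$.

Under (12.2) it follows that $\gamma n\rho\le\gamma S_n/2$, and so $S_n\le(1+\gamma)^2X_n$. By (12.1), $X_n\ge L+(MD+2)\log(n+1)$. Summing (12.3) over $n$ gives $\alpha(\theta)\le c$. By martingale convergence, $\bar\theta\to\theta$ in $L^1$, so (12.2) holds for all small $c$.

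For the sample size, fix $\epsilon,\eta>0$, and let a round end at
$$n\ge n_1=\frac{(1+\epsilon)(1+\gamma)^2L}{(1-\gamma)I(\theta)}.$$
Then $D\log(n+1)=o(n)$ as $c\to0$, uniformly in such $n$. By (12.3) and the Azuma–Hoeffding inequality, the following two statements hold outside an event of probability at most $\exp(-bn)$, for some $b>0$ and all small $c$.

- $X_m\le\eta^2m$ at every round end $m\in[\eta n,n]$.
- Each $n_e$ is within $\eta n$ of the sum of the conditional probabilities of choosing $e$.

We have $I(\hat\theta_m,\varphi,e)=I(\hat\theta_m,\bar\theta,e)+\int\hat\theta_{m,e}\log(\bar\theta_e/\varphi_e)\,d\mu$, and the logarithm is bounded by $2\log B$ in absolute value. So the first statement makes $I(\hat\theta_m,\varphi,e)$ close to $I(\theta,\varphi,e)$, uniformly in $\varphi$ and $e$, when $\eta$ and $c$ are small. It also gives $\Theta'=a(\theta)$.

By Lemma 1, each design chosen at such a time $m$ is then nearly optimal for $\theta$. By the second statement, the left side of (12.1) is at least $n[(1-\gamma)I(\theta)-\delta]$, where $\delta\to0$ with $\eta$ and $c$. For small $\eta$ and $c$ this exceeds the right side. Thus $P_\theta(N>n)\le\exp(-bn)$, and $E_\theta N\le n_1+O(1)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

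**13. Concluding remarks.** (a) As in [1] and [4], the error bound is not uniform over all of $\Theta$: how small $c$ must be depends on the state. The example in Section 8 shows that this cannot be avoided. In the setting of Section 12, (12.2) makes the dependence explicit.

(b) States at which either decision is acceptable may be added. The rule of level $k$ never takes more than $C_kL$ observations. Given any $\omega(c)\to\infty$, we can let $k(c)$ grow so slowly that the risk at all such states is at most $\omega(c)\,cL$ for small $c$.

(c) Under A, Theorems 1 and 2 show that whatever is attainable can be attained in three stages, with each observation recorded only to finite precision.

(d) Some questions remain open. Theorem 2 is proved only under A. Theorem 5 asks more of the individual laws than Theorem 3 does, and we do not know the best moment condition for infinite $\mathcal E$. Dependence between successive observations has not been treated.
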